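# Calibration-Free Active Statistical Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Active statistical inference uses a predictor to decide which units to label. A miscalibrated predictor can make the design much worse than simple random sampling, even when it ranks the units well. We determine exactly what the ranking is worth. For estimating a proportion, an AUROC of at least $1-\alpha$ multiplies the number of labels required by

$$\Psi(\alpha)=\inf_{h>0}\Big\{h\alpha+\frac{h}{e^h-1}\Big\},$$

whatever the calibration and the prevalence. As $\alpha\to0$, $\Psi(\alpha)\sim\alpha\log(1/\alpha)$. An explicit unbiased, fixed-size design attains this factor, with a finite-sample bound for every population. At small sampling fractions no procedure guarantees a smaller factor, even if it is biased, fully adaptive and of random size. Every one-round design, including Poisson and Conditional Poisson Sampling, has a factor of order at least $\sqrt\alpha$. A second fixed-size design matches, on every population, the best monotone recalibration and uncertainty policy chosen in hindsight. Its excess variance with $n$ labels is of order $n^{-4/3}$ up to a logarithm, and this exponent is optimal.

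## 1 Introduction

A hospital wants to know how often its discharge notes contain an error. A platform wants to know what share of its posts break a rule. Each can score every item with a classifier, and each can afford expert review for only a few. Both need to know how many reviews the classifier saves.

Active statistical inference (Zrnic and Candès, 2024) uses the scores twice: to impute the missing labels, and to direct the labeling budget toward uncertain units. Skalnes and Oberst (2026) showed that Conditional Poisson Sampling (CPS) spends this budget exactly, at no asymptotic cost relative to Poisson Sampling (PS).

One of their experiments exposes a difficulty that a fixed size does not remove. They add a constant to the logits of a classifier. This leaves its ranking, and hence its area under the ROC curve (AUROC), unchanged. On one survey question, the root mean squared error of CPS then exceeds that of Simple Random Sampling (SRS) by 86%. They leave the decision of when to depart from uniform weights to the practitioner's judgment.

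We ask what can be guaranteed from the ranking alone. For binary labels we give two sharp answers.

The first is an exact conversion from AUROC to labels. We construct a design whose variance is controlled by just two features of the population, its prevalence and its AUROC. It needs a fraction $\Psi(\alpha)$ of the labels that the SRS sample mean needs (Theorem 1), and this fraction cannot be improved (Theorem 2). An AUROC of 0.95 is worth a factor of 3.65, and an AUROC of 0.99 a factor of 13.4. For accurate predictors, no design that picks its whole sample in advance can match this.

The second is that knowing the calibration has no first-order value. A two-round design that sees only the ranking matches the best recalibration and uncertainty policy on each population (Theorem 3). The bound holds at every sampling fraction, and the competing policies need not be bounded away from zero. When the probability of a positive label increases with the score, the design also matches every unbiased adaptive procedure that is told those probabilities (Theorem 4).

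We also give uniformly valid asymptotic confidence intervals and an extension to estimating equations with real-valued labels. Both designs are built from rounds of CPS, and a logit shift has no effect on either.

## 2 Related Work

Active inference builds on prediction-powered inference (Angelopoulos et al., 2023). Li, Zrnic and Candès (2025) protect it from poor uncertainty scores by tuning along a path between a given policy and the uniform one. Their guarantee is asymptotic and assumes that the best point on the path is estimated consistently. Ma and Candès (2026) optimize the policy over a finite-dimensional family. Wu et al. (2026) give an unbiased, adaptive, fixed-size procedure and analyze its efficiency when the residuals are known. Van der Laan and van der Laan (2026) show that isotonic calibration of the estimator is first-order optimal among monotone recalibrations. Our second design also learns the policy, and its guarantee holds in finite samples. We know of no earlier determination of label complexity in terms of AUROC.

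Stratifying on a score and learning the Neyman allocation are established ideas (Bennett and Carvalho, 2010; Hahn, Hirano and Karlan, 2011; Fisch et al., 2024). Armstrong (2022) proves efficiency bounds that cover adaptive designs. For a fixed number of strata, Carpentier and Munos (2012) identify $n^{-4/3}$ as the minimax cost of learning the allocation. We find the same exponent for a whole calibration curve. Our lower bounds use the van Trees inequality and a sequential form of the bound of Godambe and Joshi (1965).

Our pilot estimate is a variant of the Venn–Abers predictor (Vovk and Petej, 2014). A recent preprint (arXiv:2612.43267, Theorem 4) derives an oracle inequality for that predictor by summing its interval widths. Lemma 6 takes a similar route, but must control the second moment of a loss that grows like $f^{-1/2}$ near zero. This is the exponential loss of boosting, whose minimum is proportional to a Bhattacharyya coefficient (Schapire and Singer, 1999). Inequalities between that coefficient and AUROC appear in detection theory (Shapiro, 1999; Clarkson, 2002). We claim no priority for the inequality in Lemma 2 viewed as a statement about ROC curves.

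## 3 A Survey of Ranks and Rounds

List the units $1,\dots,N$ in increasing order of their scores, with ties broken in advance. The labels $y\in\{0,1\}^N$ are fixed and unknown. Write $\langle u\rangle=N^{-1}\sum_iu_i$ and $\sigma(u)=\sqrt{u(1-u)}$, and let functions act on vectors coordinatewise. The constants $c,C>0$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$.

**Definition 1 (Ranking Error).** Let

$$\mu=\langle y\rangle,\qquad v=\mu(1-\mu),\qquad a=\frac{\#\{i<j:\ y_i=1,\ y_j=0\}}{N^2}.$$

The ranking error is $\alpha(y)=a/v=1-\mathrm{AUROC}$, with $\alpha(y)=0$ when $v=0$.

**Definition 2 (Procedure).** A procedure labels units one at a time, decides when to stop, and outputs an estimate $\hat\mu$. Its choices may depend on earlier labels and on external randomness. We say that it

- has *budget* $n\le N$ if its expected number of labels is at most $n$ for every $y$;
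- is *fixed-size* if it always labels exactly $n$ distinct units;
- is *unbiased* if $\mathbb E\hat\mu=\mu$ for every $y$;
- is *one-round* if its sample does not depend on $y$.

CPS with inclusion probabilities $\pi$ is Poisson sampling conditioned on its size, with parameters chosen so that the sample indicators satisfy $\mathbb Es_i=\pi_i$. We use it as follows.

**Definition 3 (CPS Round).** Let $B$ be the set of units already labeled. Given predictions $f$, a positive probability vector $p$ and a size $m$, put $\pi_i=\min(1,\lambda p_i)$ for $i\notin B$, with $\lambda$ chosen so that these sum to $m$. Draw $s$ by CPS and return

$$\hat\mu=\frac1N\sum_{i\in B}y_i+\frac1N\sum_{i\notin B}\Big(f_i+\frac{s_i}{\pi_i}(y_i-f_i)\Big).\tag{1}$$

Given the past, (1) is unbiased, and Lemma 3 shows that

$$\operatorname{Var}(\hat\mu\mid\text{past})\le\frac{Q(f,p)}m,\qquad Q(f,p):=\frac1{N^2}\sum_{i=1}^N\frac{(y_i-f_i)^2}{p_i}.\tag{2}$$

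The SRS sample mean has variance about $v/n$ when $n\ll N$. Thus $Q/v$ measures the fraction of labels that a design needs.

## 4 The Case for Ranks: Theoretical Results

For binary labels, $Q(f,p)$ is an affine function of $y$. Given $\mu$, so is the AUROC. Section 4.1 chooses $f$ and $p$ so that the first is controlled by the second, and Section 4.2 learns them from a pilot. Proofs are in Appendix A.

### 4.1 Mean Estimation at a Given AUROC

Fix $h>0$ and define

$$b=\frac h{e^h-1},\qquad \kappa=\frac h2+b,\qquad G_1(x)=\frac{e^{hx}-1}{e^h-1},\qquad G_0(x)=1-G_1(1-x).$$

Note that $1\le\kappa\le1+h/2$.

**Definition 4 (Harmonic Design).** Given a guess $\nu\in[0,1]$ of the prevalence, let $t(x)=\nu G_1(x)+(1-\nu)G_0(x)$ and $x_i=t^{-1}(i/N)$. Set

$$p_i=x_i-x_{i-1},\qquad f_i=N\nu\,\{G_1(x_i)-G_1(x_{i-1})\}.$$

The first round is SRS with the sample mean. Each later round is a CPS round with this $(f,p)$, where $\nu$ is the previous estimate clipped to $[0,1]$. The output is the estimate from the last round.

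The name describes the policy. Its density at relative rank $t$ is

$$\{h^2(t-t_0)^2+4\nu(1-\nu)b^2e^h\}^{-1/2},\qquad t_0=1-\nu+b(1-2\nu)/h.$$

It decays like the inverse distance from the rank where the labels are expected to change from 0 to 1. A misranked unit far from that rank therefore adds to the variance roughly in proportion to the number of inversions it creates.

**Lemma 1 (Variance in Terms of AUROC).** For every $y$, $h$ and $\nu$,

$$Q(f,p)\le v\{h\alpha(y)+b\}+\kappa(\nu-\mu)^2.$$

The last term is the only cost of not knowing the prevalence, and successive rounds shrink it.

**Theorem 1 (Guarantee from AUROC).** The harmonic design is unbiased and fixed-size. For all $n\le N$ and every $y$:

1. With two rounds of sizes $m$ and $n-m$,
$$\operatorname{Var}\hat\mu\le v\,\frac{h\alpha(y)+b+\kappa/m}{n-m}.$$
2. If $n\ge100\kappa^2$, there are round sizes, depending only on $h$ and $n$, for which
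$$\operatorname{Var}\hat\mu\le\Big(1+\frac{8\kappa}{\sqrt n}\Big)\,\frac vn\,\{h\alpha(y)+b\}.$$

Take $\alpha\in(0,1/2)$ and let $h$ attain $\Psi(\alpha)$. Every population with AUROC at least $1-\alpha$ then has variance at most $(1+o(1))\,v\Psi(\alpha)/n$. The error term is uniform in $N$ and in the prevalence, however rare the outcome. If the AUROC was overstated, the estimate remains unbiased and the bound grows linearly in the shortfall.

**Theorem 2 (Optimality of $\Psi$).** Fix $\alpha\in(0,1/2)$. In parts 1 and 2, let $n\to\infty$ with $n/N\to0$, and take any procedures with budget $n$.

1. For all $\mu_0\in(0,1)$ and $\delta>0$,
$$\liminf\ n\max_{\alpha(y)\le\alpha,\ |\mu-\mu_0|\le\delta}\mathbb E(\hat\mu-\mu)^2\ \ge\ \mu_0(1-\mu_0)\,\Psi(\alpha).$$
2. If the procedures are one-round and $\alpha\le0.03$,
$$\liminf\ n\max_{\alpha(y)\le\alpha}\mathbb E(\hat\mu-\mu)^2\ \ge\ \sqrt\alpha/5.$$
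3. Let $n\le N$, $h>0$ and $\beta\ge0$ be arbitrary. If an unbiased procedure with budget $n$ has $\operatorname{Var}\hat\mu\le v\{h\alpha(y)+\beta\}/n$ for every $y$, then $\beta\ge b-n/N$.

Together, the two theorems identify the minimax risk. As $n\to\infty$ and $n/N\to0$,

$$\inf_{\text{budget }n}\ \max_{\mathrm{AUROC}\ \ge\ 1-\alpha}\ \mathbb E(\hat\mu-\mu)^2=(1+o(1))\,\frac{\Psi(\alpha)}{4n}.$$

Part 2 covers PS, CPS, stratified and balanced sampling, with any estimator. Their worst-case loss relative to the minimax risk is unbounded as $\alpha\to0$. Two rounds remove this loss.

### 4.2 Mean Estimation on Every Population

Many populations are easier than the worst one with their AUROC. Let $\eta$ be the isotonic regression of $y$, that is, its least-squares projection onto the nondecreasing vectors. Put

$$S(y)=\langle\sigma(\eta)\rangle.$$

**Lemma 2 (The Hindsight Benchmark).** $S(y)^2$ is the infimum of $Q(f,p)$ over all $f\in\mathbb R^N$ and positive probability vectors $p$ for which $(2f_i-1)/p_i$ is nondecreasing in $i$. Moreover, $S(y)^2\le v\,\Psi(\alpha(y))\le v$.

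The monotonicity condition holds whenever $f$ is a monotone recalibration of the score and $p_i$ is a nonincreasing function of $|f_i-\frac12|$. This includes uniform sampling, the policies $p\propto\min(f,1-f)$ and $p\propto\sigma(f)$, and their mixtures.

When $n/N$ is not small, the benchmark should include the finite-population correction. Let

$$V_n(y)=\inf\ \frac1{N^2}\sum_i(y_i-f_i)^2\Big(\frac1{\pi_i}-1\Big).$$

The infimum is over $f\in\mathbb R^N$ and $\pi\in(0,1]^N$ such that $\sum_i\pi_i\le n$ and $(2f_i-1)(1/\pi_i-1)$ is nondecreasing. This is the best PS variance in hindsight, over a class that contains the same examples.

**Definition 5 (Isotonic Design).** Let $2\le m<n$. Draw $m$ units uniformly with replacement and label them. For an interval $[k,l]$ of ranks, let $M_{kl}$ count the draws in it and $A_{kl}$ the draws in it with label 1. Set

$$f_i^-=\max_{k\le i}\min_{l\ge i}\frac{A_{kl}}{M_{kl}+2},\qquad f_i^+=\max_{k\le i}\min_{l\ge i}\frac{A_{kl}+2}{M_{kl}+2}.$$

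Let $\hat f_i$ be the point of $[f_i^-,f_i^+]$ nearest to $\frac12$. Spend the rest of the budget on one CPS round with predictions $\hat f$ and $p\propto\sigma(\hat f)$.

Repeated draws need no new label, so exactly $n$ distinct units are labeled. The two pseudo-observations in $f^\pm$ take the place of the usual mixture with the uniform policy.

**Theorem 3 (Oracle Inequalities).** The isotonic design is unbiased and fixed-size. For all $n\le N$ and every $y$:

1. Simultaneously for all $\varepsilon\in(0,1]$,
$$\sqrt{\operatorname{Var}\hat\mu}\ \le\ \frac{(1+\varepsilon)S(y)+C\log(e/\varepsilon)/\sqrt m}{\sqrt{n-m}}.\tag{3}$$
2. If $\varepsilon\in(0,\frac12]$ and $m=\lfloor\varepsilon n\rfloor\ge2$,
$$\operatorname{Var}\hat\mu\le V_n(y)+\frac{C\varepsilon S(y)^2}n+\frac{C_\varepsilon}{n^2}.$$

The theorem assumes no relation between the labels and the ranking. By Lemma 2, the design with $m\to\infty$ and $m/n\to0$ attains the minimax risk of Section 4.1 without knowing $\alpha$. The next result shows that both the leading term and the remainder are essentially the best possible.

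**Theorem 4 (The Value of Calibration).**

1. Suppose the labels are drawn independently with nondecreasing means $\eta^\circ$, and let
$$B_n=\inf\Big\{\frac1{N^2}\sum_i\sigma(\eta_i^\circ)^2\Big(\frac1{\pi_i}-1\Big):\ \pi\in(0,1]^N,\ \sum_i\pi_i\le n\Big\}.$$
Every unbiased procedure with budget $n$, even one built from $\eta^\circ$, has $\mathbb E(\hat\mu-\mu)^2\ge B_n$. The design of Theorem 3(2) has
$$\mathbb E(\hat\mu-\mu)^2\le B_n+C\varepsilon\langle\sigma(\eta^\circ)\rangle^2/n+C_\varepsilon/n^2.$$
2. Let $n$ be large and let $N\ge n^2$ be even. Every procedure with budget $n$ has
$$\max_y\big\{\mathbb E(\hat\mu-\mu)^2-S(y)^2/n\big\}\ge c\,n^{-4/3}.$$
For the isotonic design with $m=\lceil(n\log n)^{2/3}\rceil$, this maximum is at most $Cn^{-4/3}\log^{2/3}n$ for every $N\ge n$.

The gains carry over to confidence intervals. With $i$ ranging over the units outside the pilot, put

$$\hat V=\frac1{N^2}\sum_is_i\,\frac{1-\pi_i}{\pi_i^2}(y_i-\hat f_i)^2,\qquad\Delta=\max_{\pi_i<1}\frac1{N\pi_i},$$

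where an empty maximum is zero.

**Corollary 1 (Confidence Intervals).** Let $z_\gamma$ be the $1-\gamma/2$ normal quantile and let $K_n\to\infty$. The interval

$$\hat\mu\pm\big(z_\gamma\hat V^{1/2}+K_n\Delta\big)$$

covers $\mu$ with probability at least $1-\gamma-o(1)$, uniformly in $N$ and $y$. If $m/n\to0$ and $K_n=(n/m)^{1/4}$, its expected half-width is at most $z_\gamma+o(1)$ times the right side of (3).

### 4.3 Z-Estimation

Now allow real labels and covariates $X_i$, with estimating equation $G_N(\theta)=N^{-1}\sum_ig_\theta(X_i,y_i)=0$. For a fixed predictor $f$, suppose that the residual vector

$$w_i=g_\theta(X_i,y_i)-g_\theta(X_i,f(X_i))$$

does not depend on $\theta$. This holds for means, least squares and canonical generalized linear models. Assume the equation is scaled so that $\|w_i\|\le1$. Order the units by any uncertainty score, and let $W$ be the infimum of $N^{-2}\sum_i\|w_i\|^2/p_i$ over nondecreasing positive probability vectors $p$.

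**Corollary 2 (Estimating Equations).** Let $\varepsilon\in(0,\frac12]$ and $\varepsilon n\ge2$. There is a two-round fixed-size design whose difference estimator $\hat G_N$ is unbiased and satisfies

$$\mathbb E\sup_\theta\|\hat G_N(\theta)-G_N(\theta)\|^2\le(1+C\varepsilon)\frac Wn+\frac{C_\varepsilon}{n^2}.$$

Only the order of the uncertainty scores is used. For least squares, premultiplying $g_\theta$ by the inverse Gram matrix turns the left side into the mean squared error of the coefficients. Unlike $V_n$, the benchmark $W/n$ has no finite-population correction.

## 5 Numerical Values

The table evaluates the formulas of Section 4.1; we report no simulations. The last column is the bound of Theorem 1(1) on $n\operatorname{Var}(\hat\mu)/v$, with $n=1000$ and $m=100$.

| AUROC | Best $h$ | $\Psi$ | Label saving $1/\Psi$ | Two-round bound |
|---|---|---|---|---|
| 0.80 | 2.05 | 0.713 | 1.40 | 0.81 |
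| 0.90 | 3.19 | 0.456 | 2.19 | 0.53 |
| 0.95 | 4.19 | 0.274 | 3.65 | 0.33 |
| 0.99 | 6.27 | 0.0746 | 13.4 | 0.12 |
| 0.999 | 8.99 | 0.0101 | 99 | 0.062 |

### 5.1 Discussion

The harmonic design suits planning and rare outcomes, because its guarantee is explicit and proportional to $v$. The isotonic design suits larger budgets, where the pilot can reveal the shape of the ROC curve. We have not optimized its constants.

Unequal probabilities are needed for these savings. Suppose the labels are independent, with mean $\mu/(2\alpha)$ on the top $2\alpha$ of the ranking and zero below. For large $N$ the AUROC exceeds $1-\alpha$. Yet by Lemma 4, any unbiased equal-probability design has expected variance at least $\mu(1-\frac\mu{2\alpha})(\frac1n-\frac1N)$. For rare outcomes this is essentially the variance of SRS.

## 6 Conclusion

For estimating a proportion, the savings that a predictor guarantees are an explicit function of its AUROC. Two rounds of fixed-size sampling achieve them without bias. At small sampling fractions, further adaptivity, a random sample size and a biased estimator add nothing to first order. A pilot also recovers the performance of the best recalibration and uncertainty policy on each population, so the predicted probabilities need not be trusted.

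## Appendix A: Proofs

### A.1 Proof Strategy and Cited Results

Section A.2 proves general upper and lower bounds for designs. Section A.3 applies them to the harmonic design and its least favorable population. Section A.4 analyzes the pilot, and Sections A.5 and A.6 draw the consequences. We use the following published results.

**CPS.** Let $d_i=\pi_i(1-\pi_i)$ and $d=\sum_id_i$, and discard units with $\pi_i=1$. For a vector $z$, let $H^2=\min_\beta\sum_id_i(z_i-\beta)^2$.

- **(C1)** CPS has no larger variance than sampling with replacement (Qualité, 2008). In particular, $\operatorname{Var}\sum_is_iz_i\le\sum_i\pi_iz_i^2$.
- **(C2)** The joint inclusion probabilities satisfy $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$ (Chen, Dempster and Liu, 1994).
- **(C3)** As $d\to\infty$, $\pi_i\pi_j-\pi_{ij}=(1+o(1))d_id_j/d$, uniformly in $i\ne j$ and in the design (Hájek, 1964).
- **(C4)** If $d\to\infty$ and $\max_i|z_i-\beta|/H\to0$ for the minimizing $\beta$, then $\sum_i(s_i-\pi_i)z_i/H$ is asymptotically standard normal (Hájek, 1964; Berger, 1998, Theorem 1).

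**Isotonic regression** (Barlow et al., 1972). Let $\eta$ be the isotonic regression of $z$. Both facts also hold with weights.

- **(I1)** On each of its level sets, $\eta$ equals the mean of $z$. Also $\langle g(z-\eta)\rangle\le0$ for every nondecreasing $g$.
- **(I2)** $\eta_i=\max_{k\le i}\min_{l\ge i}(\text{mean of }z\text{ on }[k,l])$.

**The van Trees inequality** (Gill and Levit, 1995). Take a smooth one-parameter model with Fisher information $I(\theta)$. Let the prior have information $I_0$ and a smooth density vanishing at the ends of its interval. Then every estimator of an affine function of $\theta$ with slope $\lambda$ has Bayes risk at least $\lambda^2/(\mathbb EI(\theta)+I_0)$.

### A.2 Design Lemmas

**Lemma 3 (Variance of a Round).** Inequality (2) holds. Under CPS, $\operatorname{Var}\sum_is_iz_i\le2H^2$. If $|w_i|\le1$, then for every $\varepsilon>0$,

$$\operatorname{Var}\sum_i\frac{s_iw_i}{\pi_i}\le(1+\varepsilon)\sum_iw_i^2\Big(\frac1{\pi_i}-1\Big)+C_\varepsilon.\tag{4}$$

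*Proof.* In Definition 3 we have $\lambda\ge m$, so $\pi_i\ge mp_i$ whenever $\pi_i<1$. Now (C1) gives (2).

Because the size is fixed,

$$\operatorname{Var}\sum_is_iz_i=\sum_{i<j}(\pi_i\pi_j-\pi_{ij})(z_i-z_j)^2,\qquad\sum_{j\ne i}(\pi_i\pi_j-\pi_{ij})=d_i.$$

The bound $2H^2$ follows from (C2) and $(z_i-z_j)^2\le2(z_i-\beta)^2+2(z_j-\beta)^2$.

For (4), put $z_i=w_i/\pi_i$ and assume $\varepsilon<1$. By (C3) and the display, there is $d_\varepsilon$ such that the variance is at most $(1+\varepsilon)\sum_id_iz_i^2$ when $d\ge d_\varepsilon$.

If $d<d_\varepsilon$, split the sum in two. By (C1), the units with $\pi_i\le\varepsilon$ contribute variance at most $\sum_id_iz_i^2/(1-\varepsilon)$. By the bound $2H^2$, the others contribute at most $2d_\varepsilon/\varepsilon^2$. Combine them using $\operatorname{Var}(X+X')\le(1+\varepsilon)\operatorname{Var}X+(1+1/\varepsilon)\operatorname{Var}X'$, and rescale $\varepsilon$. ∎

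In the next two lemmas the labels are random, and $\bar\pi_i$ is the overall probability that unit $i$ is labeled. A budget of $n$ implies $\sum_i\bar\pi_i\le n$. Write $\sigma_i=\sigma(\eta_i^\circ)$ and omit units with $\sigma_i=0$ from the sums.

**Lemma 4 (Sequential Godambe–Joshi Bound).** If the labels are independent with means $\eta^\circ$, every unbiased procedure satisfies

$$N^2\,\mathbb E(\hat\mu-\mu)^2\ge\sum_i\sigma_i^2(1/\bar\pi_i-1).$$

*Proof.* Assume the left side is finite, and call the right side $\Gamma$. Put $D=N(\hat\mu-\mu)$ and $\xi_i=y_i-\eta_i^\circ$, and let $s_i$ indicate that $i$ is labeled.

Neither $s_i$ nor $(1-s_i)\hat\mu$ depends on $y_i$. Hence $\mathbb E[D\xi_i(1-s_i)]=-\sigma_i^2(1-\bar\pi_i)$. Unbiasedness gives $\mathbb E[D\xi_i]=0$, so

$$\mathbb E[D\xi_is_i]=\sigma_i^2(1-\bar\pi_i).$$

In particular $\bar\pi_i>0$. Therefore $U=\sum_i\xi_i(s_i/\bar\pi_i-1)$ satisfies $\mathbb E[DU]=\Gamma$.

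Reveal the labels in the order in which the procedure requests them, and then reveal the rest. At each step, the next unit and its value of $s_i$ are known before its label is seen. Thus $U$ is a sum of martingale differences, and

$$\mathbb EU^2=\sum_i\sigma_i^2\,\mathbb E(s_i/\bar\pi_i-1)^2=\Gamma.$$

Cauchy–Schwarz gives $\mathbb ED^2\ge\Gamma$. ∎

**Lemma 5 (Bound for Arbitrary Estimators).** Let $0\le u_i\le K\sigma_i^2$ and $0<r<1/K$. Draw $\theta$ from the squared-cosine density on $[-r,r]$, and then draw independent labels with means $\eta^\circ+\theta u$. Every procedure satisfies

$$\sqrt{\mathbb E(\hat\mu-\mu)^2}\ \ge\ \langle u\rangle\Big(\frac1{1-Kr}\sum_i\bar\pi_i\frac{u_i^2}{\sigma_i^2}+\frac{10}{r^2}\Big)^{-1/2}-\frac1{2\sqrt N}.$$

*Proof.* Given the external randomness, the likelihood is the product of the Bernoulli likelihoods of the requested labels. Its score is a sum of martingale differences, so

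$$I(\theta)=\sum_i\mathbb P_\theta(i\text{ is labeled})\,\frac{u_i^2}{\sigma(\eta_i^\circ+\theta u_i)^2}.$$

Each denominator is at least $(1-Kr)\sigma_i^2$, and the prior has information less than $10/r^2$. Apply the van Trees inequality to $\langle\eta^\circ+\theta u\rangle$. This differs from $\mu$ by at most $1/(2\sqrt N)$ in $L^2$. ∎

### A.3 Main Results on AUROC

**Proof of Lemma 1.** The densities of $G_1$ and $G_0$ satisfy

$$g_1=be^{hx}=hG_1+b,\qquad g_0=be^{h(1-x)}=h(1-G_0)+b.\tag{5}$$

Let $y(t)=y_i$ for $t\in((i-1)/N,i/N]$, and put $R(x)=y(t(x))\,t'(x)-\nu g_1(x)$. The integral of $R$ over $[x_{i-1},x_i]$ is $(y_i-f_i)/N$. Cauchy–Schwarz on each interval gives $Q(f,p)\le\int_0^1R^2$.

The function $R$ equals $(1-\nu)g_0$ where the label is 1, and $-\nu g_1$ where it is 0. By (5),

$$(1-\nu)^2g_0^2-\nu^2g_1^2=t'(x)\,\{h(1-\nu-t(x))+b(1-2\nu)\},\qquad\int_0^1g_1^2=\kappa.$$

The Mann–Whitney rank-sum identity takes the form

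$$\int_0^1y(t)(1-t)\,dt=\iint_{t<u}y(t)\,\{(1-y(u))+y(u)\}\,dt\,du=a+\frac{\mu^2}2.$$

Therefore

$$\int_0^1R^2=\kappa\nu^2+h\Big(a+\frac{\mu^2}2-\nu\mu\Big)+b\mu(1-2\nu)=ha+bv+\kappa(\nu-\mu)^2.\qquad∎$$

**Proof of Theorem 1.** Each round is conditionally unbiased. Write $\psi=h\alpha(y)+b$, and let round $k$ have size $m_k$. Clipping does not increase the error. So by (2) and Lemma 1, the estimate from round $k$ has variance at most $ve_k$, where

$$e_1=1/m_1,\qquad e_k=(\psi+\kappa e_{k-1})/m_k.$$

This proves part 1.

For part 2, start with $J=\lceil2h\rceil$ rounds of size $\lceil2\kappa\rceil$. They use at most $15\kappa^2$ labels. By induction, $\kappa e_k\le\psi+2^{-k}$ for $k\le J$. Since $2^{-J}\le e^{-h}\le b\le\psi$, we get $\kappa e_J\le2\psi$.

Put $\rho=\kappa/\sqrt n\le0.1$. One further round of size $\lceil\sqrt{\kappa n}\rceil$ gives $\kappa e_{J+1}\le3\rho\psi$. At least $n(1-\rho-16\rho^2)\ge n(1-2.6\rho)$ labels remain for the last round. Hence

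$$e_{J+2}\le\frac\psi n\cdot\frac{1+3\rho}{1-2.6\rho}\le(1+8\rho)\frac\psi n.\qquad∎$$

**The function $\Psi$.** It is concave, and hence continuous on $(0,1)$. Since $b\ge e^{-h}$, we have $\Psi(\alpha)\ge\alpha\log(1/\alpha)$. Taking $h=\log(1/\alpha)+\log\log(1/\alpha)$ then shows $\Psi(\alpha)\sim\alpha\log(1/\alpha)$.

For $\alpha\in(0,1/2)$ the infimum is attained at some $h>0$, because $b'(0+)=-1/2$. At this $h$ the first-order condition gives

$$\alpha=-b'(h)=\frac{b^2e^h-b}h,\qquad\Psi(\alpha)=b^2e^h.\tag{6}$$

**The least favorable curve.** For $\nu\in(0,1)$ and $h>0$, define $\eta^*$ on $[0,1]$ by $\eta^*(t(x))=\nu g_1(x)/t'(x)$. It is increasing, is bounded away from 0 and 1, and has integral $\nu$. By (5), $g_0g_1=b^2e^h$ and $1-G_0=(g_0-b)/h$. Changing variables gives

$$\Big(\int_0^1\sigma(\eta^*)\Big)^2=\nu(1-\nu)b^2e^h,\qquad\iint_{t<u}\eta^*(t)(1-\eta^*(u))\,dt\,du=\nu(1-\nu)\frac{b^2e^h-b}h.\tag{7}$$

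Let $\eta_i^\circ$ be the average of $\eta^*$ over $((i-1)/N,i/N]$. By concavity, $\langle\sigma(\eta^\circ)\rangle\ge\int\sigma(\eta^*)$. For independent labels with means $\eta^\circ$, $\mathbb Ea$ is at most the double integral in (7).

**Proof of Theorem 2.** *Part 3.* Take $\nu=1/2$ and average the assumed bound over labels with means $\eta^\circ$. Lemma 4, Cauchy–Schwarz and (7) give

$$\frac{b^2e^h}{4n}-\frac1{4N}\le\mathbb E(\hat\mu-\mu)^2\le\frac{h\,\mathbb Ea+\beta/4}n\le\frac{b^2e^h-b+\beta}{4n}.$$

*Part 1.* We may clip $\hat\mu$ to $[0,1]$. Fix $0<\alpha'<\alpha$, let $h$ attain $\Psi(\alpha')$, and take $\nu=\mu_0$. Apply Lemma 5 with $u_i=\sigma_i$, for which $K$ can be chosen independently of $N$. By (6) and (7), the Bayes risk satisfies

$$\liminf\ n\,\mathbb E(\hat\mu-\mu)^2\ge(1-Kr)\,\mu_0(1-\mu_0)\Psi(\alpha').$$

It remains to restrict to the class. Changing one label changes $\mu$ and $a$ by at most $1/N$. By the Efron–Stein inequality, both have variance $O(1/N)$ given $\theta$. Their conditional means are $\mu_0+O(r)$ and at most $\alpha'\mu_0(1-\mu_0)+O(r)$.

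So for small fixed $r$, the population leaves the class with probability $O(1/N)=o(1/n)$. The loss is at most 1, so the maximum risk over the class is at least the Bayes risk minus $o(1/n)$. Let $r\to0$ and then $\alpha'\to\alpha$.

*Part 2.* Put $\omega=\sqrt{3\alpha}\le0.3$. For a center $t_0\in[0.15,0.85]$, let $\eta_i^\circ$ be $\frac12+(i/N-t_0)/\omega$ clipped to $[0,1]$. Uniformly in $t_0$,

$$\langle\eta^\circ\rangle\to1-t_0,\qquad\langle\sigma(\eta^\circ)^2\rangle\to\frac\omega6,\qquad\mathbb Ea\to\frac{\omega^2}{24}=\frac\alpha8.$$

In a one-round procedure, $\bar\pi$ does not depend on the labels. For each $i$, the integral of $\sigma_i^2$ over $t_0$ is at most $\omega/6$. Hence some center satisfies

$$\sum_i\bar\pi_i\sigma_i^2\le\frac{n\omega}{6\cdot0.7}.$$

Apply Lemma 5 at this center, with $u_i=\sigma_i^2$ and $K=1$. The limit inferior of $n$ times the Bayes risk is at least $(1-r)\,0.7\,\omega/6$. For small $r$ this exceeds $\sqrt\alpha/5$. Since $t_0(1-t_0)\ge0.1275>1/8$, we can restrict to $\alpha(y)\le\alpha$ as in part 1. ∎

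### A.4 The Pilot

Define the exponential loss

$$\ell(z,f)=\frac12\Big(z\sqrt{\frac{1-f}f}+(1-z)\sqrt{\frac f{1-f}}\Big),\qquad\ell(0,0)=\ell(1,1)=0.$$

As a function of $z$, this is the tangent to $\sigma$ at $f$. For binary $y_i$ we have $2\ell(y_i,f_i)=\sigma(f_i)+(y_i-f_i)^2/\sigma(f_i)$. So when $p\propto\sigma(f)$,

$$Q(f,p)=\langle\sigma(f)\rangle\Big\langle\frac{(y-f)^2}{\sigma(f)}\Big\rangle\le\langle\ell(y,f)\rangle^2.\tag{8}$$

We need two consequences of (I1). First, let $\eta$ be the isotonic regression of $z\in[0,1]^N$. Let $\chi$ be concave on $[0,1]$ and differentiable inside, and let $f\in(0,1)^N$ be nondecreasing. Then $-\chi'(f)$ is nondecreasing, so

$$\langle\chi(f)+\chi'(f)(z-f)\rangle\ge\langle\chi(f)+\chi'(f)(\eta-f)\rangle\ge\langle\chi(\eta)\rangle.\tag{9}$$

In particular $\langle\ell(z,f)\rangle\ge\langle\sigma(\eta)\rangle=\langle\ell(z,\eta)\rangle$. By clipping and taking limits, this extends to $f$ with values in $[0,1]$.

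Second, take $z=y$, and let $q\ge0$ be such that $(2f-1)q$ is nondecreasing. Since $(y-f)^2=f^2-y(2f-1)$,

$$\langle(y-f)^2q\rangle\ge\langle\{f^2-\eta(2f-1)\}q\rangle\ge\langle\sigma(\eta)^2q\rangle.\tag{10}$$

**Proof of Lemma 2.** Inequality (10) with $q=1/p$ and Cauchy–Schwarz give $Q(f,p)\ge S(y)^2$. For the converse, take $f$ to be $\eta$ clipped to $[\zeta,1-\zeta]$, take $p\propto\sigma(f)$, and let $\zeta\to0$ in (8).

For the harmonic pair, $(2f_i-1)/(Np_i)$ is the average over $[x_{i-1},x_i]$ of the increasing function $\nu g_1-(1-\nu)g_0$. So that pair satisfies the monotonicity condition. Apply Lemma 1 with $\nu=\mu$ and minimize over $h$. Letting $h\to0$ shows $\Psi\le1$. ∎

We state the pilot bound for random labels, as Corollary 2 needs this.

**Lemma 6 (Pilot Bound).** Let $z\in[0,1]^N$ have isotonic regression $\eta$, and put $S=\langle\sigma(\eta)\rangle$. Compute $\hat f$ from $m\ge2$ independent pairs $(T_j,Y_j)$, where $T_j$ is a uniform rank and $Y_j$ is Bernoulli with mean $z_{T_j}$. Then $\hat f$ is nondecreasing and $\sigma(\hat f_i)^2\ge1/(m+2)$. The loss $L=\langle\ell(z,\hat f)\rangle$ satisfies $L\ge S$ and

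$$\sqrt{\mathbb EL^2}\le(1+\varepsilon)S+\frac{C\log(e/\varepsilon)}{\sqrt m}\qquad\text{for all }\varepsilon\in(0,1].$$

*Proof.* Both $f^-$ and $f^+$ are nondecreasing, and both $f^+$ and $1-f^-$ are at least $2/(m+2)$. This gives the claims about $\hat f$, and (9) gives $L\ge S$.

Add two independent test pairs, so that there are $M=m+2$ points in all. Then $\mathbb EL^2$ is the expected product of the losses of $\hat f$ at the two test points. We bound each loss by a quantity that treats the $M$ points symmetrically. Let $\bar A_{kl}$ and $\bar M_{kl}$ be the counts for all $M$ points, and let $\bar\eta$ be their isotonic fit.

*Step 1: Comparison with the full fit.* Whenever $\bar M_{kl}\ge1$,

$$\frac{A_{kl}}{M_{kl}+2}\le\frac{\bar A_{kl}}{\bar M_{kl}}\le\frac{A_{kl}+2}{M_{kl}+2},$$

and the outer terms differ by at most $2/\bar M_{kl}$. By (I2), $f_i^-\le\bar\eta_i\le f_i^+$ at every sampled rank $i$.

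Suppose $\bar\eta_i\le x^2$, and let $l$ be the largest sampled rank with $\bar\eta_l\le x^2$. By (I1), the residuals sum to zero on ranks above $l$, and to at most zero on ranks from any $k$ upward. Hence $\bar A_{kl}/\bar M_{kl}\le x^2$ for all $k\le i$, and

$$f_i^+\le x^2+2/\bar M_{il}.\tag{11}$$

Similarly, suppose $1-\bar\eta_i\le x^2$, and let $k$ be the smallest sampled rank with $1-\bar\eta_k\le x^2$. Then $\bar A_{kl}/\bar M_{kl}\ge1-x^2$ for all $l\ge i$, so $1-f_i^-\le x^2+2/\bar M_{ki}$.

*Step 2: A symmetric bound on the loss.* Put $\Lambda=\log(e/\varepsilon)$ and define a grid by

$$x^{(0)}=\Lambda/\sqrt M,\qquad x^{(r+1)}=(1+\varepsilon)x^{(r)}+x^{(0)}.$$

Consider a point $(T_j,Y_j)$ at rank $i$ with $\bar\eta_i\le\frac12$. Let $x$ be the smallest grid value with $x\ge\sqrt{\bar\eta_i}$, take $l$ as in (11), and set

$$\bar\ell_j=\ell(Y_j,\bar\eta_i)+\sqrt2\,\big(x-\sqrt{\bar\eta_i}\big)+\sqrt2\,\Big(\sqrt{x^2+2/\bar M_{il}}-x\Big).\tag{12}$$

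For $\bar\eta_i>\frac12$, use the same formula with $1-\bar\eta_i$ and $\bar M_{ki}$ in the last two terms.

In the first case $\bar\eta_i\le\hat f_i=\min(f_i^+,\frac12)$. The loss $\ell(1,f)$ decreases in $f$. On $[0,\frac12]$, the loss $\ell(0,f)$ is $\sqrt2$-Lipschitz as a function of $\sqrt f$. So (11) gives $\ell(Y_j,\hat f_i)\le\bar\ell_j$. The second case is symmetric.

Each $\bar\ell_j$ depends only on the point and on the unordered set of $M$ points. By exchangeability,

$$\mathbb EL^2\le\mathbb E\,\frac{\sum_{j\ne j'}\bar\ell_j\bar\ell_{j'}}{M(M-1)}\le\mathbb E\Big(\frac1M\sum_j\bar\ell_j\Big)^2.\tag{13}$$

*Step 3: Summation.* Let $\bar S=M^{-1}\sum_j\sigma(\bar\eta_{T_j})$. By (I1), the first term of (12) averages to $\bar S$. The second term is at most $2\varepsilon\sigma(\bar\eta_i)+\sqrt2\,x^{(0)}$.

For the third term, take the points on one side of $\frac12$ that share a grid value $x$. On the lower side list them in decreasing order of rank, and on the upper side in increasing order. The count in (12) for the $k$-th of them is at least $k$. With $u=x\sqrt M\ge1$, their total is at most $\sqrt2$ times

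$$\sum_{k=1}^M\min\Big(\sqrt{\frac2k},\frac1{kx}\Big)\le\int_0^M\min\Big(\sqrt{\frac2k},\frac1{kx}\Big)dk=\frac{2+\log(2Mx^2)}x\le\sqrt M\,\frac{3+2\log u}u.$$

The last fraction decreases on $u\ge1$. By the inequality of arithmetic and geometric means, the $r$-th grid value has $u\ge\Lambda(r+1)(1+\varepsilon)^{r/2}$. The sum of these fractions over the grid is therefore at most

$$\frac1\Lambda\sum_{r\ge0}\frac{3+2\log\Lambda+2\log(r+1)+r\varepsilon}{r+1}\,e^{-r\varepsilon/4}\le C\Lambda.$$

The last inequality follows by splitting the sum at $r=1/\varepsilon$. Altogether,

$$\frac1M\sum_j\bar\ell_j\le(1+2\varepsilon)\bar S+\frac{C\Lambda}{\sqrt M}.$$

*Step 4: The in-sample loss.* Applied to the sample, (9) gives $\bar S\le M^{-1}\sum_j\ell(Y_j,\eta_{T_j})$. These summands are independent. By (I1), each has mean $S$ and second moment at most $1/4$. Thus $\mathbb E\bar S^2\le S^2+1/(4M)$. Combine this with (13) and Step 3, and replace $\varepsilon$ by $\varepsilon/2$. ∎

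### A.5 Main Results on Calibration

**Proof of Theorem 3.** Part 1 follows from (2), (8) and Lemma 6 with $z=y$.

For part 2, condition on the pilot. Choose $\tau>0$ so that $\pi_i^\tau=\min(1,\sigma(\hat f_i)/\tau)$ sums to $n-m$ over all $N$ units. Then

$$\frac\tau N\le\frac{\langle\sigma(\hat f)\rangle}{n-m}\le\frac{2L}{n-m}.\tag{14}$$

Outside the pilot, the actual inclusion probabilities are at least $\pi_i^\tau$. By (4), the conditional variance is at most $(1+\varepsilon)P+C_\varepsilon/N^2$, where

$$P=\frac1{N^2}\sum_i(y_i-\hat f_i)^2\Big(\frac1{\pi_i^\tau}-1\Big)\le\frac{L^2}{n-m}.\tag{15}$$

The inequality in (15) uses (8) and the first bound in (14).

To compare $P$ with $V_n(y)$, define

$$\varphi(u)=\inf_{0<\pi\le1}\Big\{\sigma(u)^2\Big(\frac1\pi-1\Big)+\tau^2\pi\Big\}=\begin{cases}2\tau\sigma(u)-\sigma(u)^2,&\sigma(u)\le\tau,\\ \tau^2,&\sigma(u)>\tau.\end{cases}$$

Applying (10) with $q=1/\pi-1$ to each competitor gives

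$$V_n(y)\ge\frac{\langle\varphi(\eta)\rangle}N-\frac{\tau^2n}{N^2}.\tag{16}$$

Next, consider the affine function

$$u\mapsto\{u(1-\hat f_i)^2+(1-u)\hat f_i^2\}(1/\pi_i^\tau-1)+\tau^2\pi_i^\tau.$$

It lies above $\varphi$ and touches it at $\hat f_i$, so it is the tangent to $\varphi$ there. Its values at $u=y_i$ average to $NP+\tau^2(n-m)/N$.

The function $\chi=2\tau\sigma-\varphi$ equals $\sigma^2$ where $\sigma\le\tau$, and $2\tau\sigma-\tau^2$ elsewhere. It is continuously differentiable on $(0,1)$ and concave on each piece, so it is concave. Inequality (9) for $\chi$ rearranges to

$$NP+\frac{\tau^2(n-m)}N\le\langle\varphi(\eta)\rangle+2\tau(L-S).$$

Combining this with (14), (16) and $L\ge S$ yields

$$P\le V_n(y)+\frac{4mL^2}{(n-m)^2}+\frac{4(L^2-S^2)}{n-m}.$$

Finally, $\varepsilon n/2\le m\le\varepsilon n$ and $n-m\ge n/2$, and Lemma 6 gives $\mathbb EL^2\le(1+\varepsilon)^3S^2+C_\varepsilon/n$. Take expectations, and bound $\varepsilon P$ by (15). ∎

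**Proof of Theorem 4.** *Part 1.* The lower bound is Lemma 4.

The infimum defining $B_n$ is approached by $\pi_i=(1-\zeta)\min(1,\sigma(\eta_i^\circ)/\tau)+\zeta n/N$, for a suitable $\tau$ and $\zeta\to0$. With $f=\eta^\circ$, these are competitors in $V_n(y)$ for every $y$. Hence $\mathbb EV_n(y)\le B_n$.

Likewise, apply Lemma 2 with $f$ equal to $\eta^\circ$ clipped to $[\zeta,1-\zeta]$ and $p\propto\sigma(f)$. Taking expectations and letting $\zeta\to0$ gives

$$\mathbb ES(y)^2\le\langle\sigma(\eta^\circ)\rangle^2.\tag{17}$$

Now average Theorem 3(2) over the labels.

*Part 2.* The upper bound is (3) with $\varepsilon=m^{-1/2}$, using $S\le\frac12$.

For the lower bound, fix a constant $A\ge2$, and put $\theta_1=An^{-2/3}$ and $q=A^{-3}$. Take $n$ large enough that $\theta_1\le\frac12$. Let $\theta$ equal $\theta_1$ with probability $q$ and 0 otherwise. Independently, let $\xi$ be uniform on $(0,1)$. Draw independent labels with mean $\theta$ on the lower half of the ranking and mean $\xi$ on the upper half.

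To bound the benchmark, use (17) when $\theta\le\xi$ and $S^2\le\mu$ otherwise. This gives

$$\mathbb ES(y)^2\le\tfrac14\,\mathbb E\{\sigma(\xi)+\sigma(\theta)\}^2+q\theta_1^2\le\tfrac1{24}+2q\sqrt{\theta_1}.\tag{18}$$

Let $K$ and $T$ count the labels taken from the lower and upper halves. The posterior factorizes, so the Bayes risk for $(\theta+\xi)/2$ is

$$\tfrac14\,\mathbb E\{\operatorname{Var}(\xi\mid\text{data})+\operatorname{Var}(\theta\mid\text{data})\}.$$

The posterior of $\xi$ is a beta law, with variance $\mathbb E[\sigma(\xi)^2\mid\text{data}]/(T+2)$. Bound $1/(T+2)$ below by its tangent at $T=n$, and use $\mathbb E[T+K\mid\theta,\xi]\le n$. This gives

$$\mathbb E\operatorname{Var}(\xi\mid\text{data})\ge\frac1{6(n+2)}+\frac{\mathbb E[\sigma(\xi)^2K]}{(n+2)^2}.$$

The event $E=\{\theta=0,\ \frac14\le\xi\le\frac34\}$ has probability at least $\frac14$. So one of two cases holds.

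- If $\mathbb P(E,\ K>1/\theta_1)\ge\frac18$, then $\mathbb E[\sigma(\xi)^2K]\ge3/(128\theta_1)$.
- Otherwise $\mathbb P(E,\ K\le1/\theta_1)\ge\frac18$. On this event the lower half shows only zeros, and $(1-\theta_1)^K\ge\frac14$. The posterior probability of $\theta_1$ then lies in $[q/4,q]$, so $\mathbb E\operatorname{Var}(\theta\mid\text{data})\ge q\theta_1^2/64$.

Since $1/(\theta_1n^2)=q\theta_1^2=n^{-4/3}/A$, in both cases the Bayes risk is at least

$$\frac1{24n}+\frac cA\,n^{-4/3}-O(n^{-2}).$$

The target $\mu$ is within $1/(2n)$ of $(\theta+\xi)/2$ in $L^2$, so replacing one by the other lowers this bound by $O(n^{-3/2})$. Subtracting $1/n$ times (18) leaves

$$\big(cA^{-1}-2A^{-5/2}\big)n^{-4/3}-O(n^{-3/2}).$$

The coefficient is positive when $A$ is a large enough constant. The maximum over $y$ is at least this average. ∎

### A.6 Proofs of Corollaries

**Proof of Corollary 1.** It suffices to bound the conditional coverage along an arbitrary sequence of populations and pilots. If $\Delta=0$ the estimate is exact. Otherwise put $z_i=(y_i-\hat f_i)/(N\pi_i)$, so that $|z_i|\le\Delta$ whenever $\pi_i<1$. After passing to a subsequence, there are two cases.

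If $H/\Delta$ is bounded, Lemma 3 and Chebyshev's inequality give

$$\mathbb P(|\hat\mu-\mu|>K_n\Delta)\le\frac{2H^2}{K_n^2\Delta^2}\to0.$$

If $H/\Delta\to\infty$, then $d\ge H^2/\Delta^2\to\infty$ and $|z_i-\beta|\le2\Delta$, so (C4) applies. Also $\mathbb E\hat V=\sum_id_iz_i^2\ge H^2$, and Lemma 3 gives $\operatorname{Var}\hat V\le2\Delta^2\,\mathbb E\hat V$. Thus $\hat V/\mathbb E\hat V\to1$ in probability, and the limiting coverage is at least $1-\gamma$.

For the width, (15) gives $\mathbb E[\hat V\mid\text{pilot}]\le L^2/(n-m)$. By (14) and Lemma 6, $\Delta\le2L\sqrt{m+2}/(n-m)$. The expected half-width is therefore at most

$$\Big(z_\gamma+2K_n\sqrt{\frac{m+2}{n-m}}\Big)\sqrt{\frac{\mathbb EL^2}{n-m}},$$

and Lemma 6 completes the proof. ∎

**Proof of Corollary 2.** Take $m=\lfloor\varepsilon n\rfloor$ and $z_i=\varepsilon\|w_i\|^2$. At each pilot draw $i$, observe $w_i$ and generate an independent Bernoulli pseudo-label with mean $z_i$. Compute $\hat f$ from the pseudo-labels, and let $L$ and $S$ be as in Lemma 6.

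Run the CPS round with $p\propto\rho:=\sqrt{\hat f/(1-\hat f)}$. Define $\hat G_N$ by (1), with $g_\theta(X_i,y_i)$ and $g_\theta(X_i,f(X_i))$ in place of $y_i$ and $f_i$. Its error is

$$\hat G_N(\theta)-G_N(\theta)=\frac1N\sum_{i\notin B}\Big(\frac{s_i}{\pi_i}-1\Big)w_i,$$

which has mean zero and does not depend on $\theta$.

We have $2L\ge\varepsilon\langle\|w\|^2/\rho\rangle+(1-\varepsilon)\langle\rho\rangle$. Applying (2) to each coordinate bounds the conditional mean squared error by

$$\frac{\langle\|w\|^2/\rho\rangle\langle\rho\rangle}{n-m}\le\frac{L^2}{\varepsilon(1-\varepsilon)(n-m)}.$$

For any positive nondecreasing $\rho'$, (9) gives $2S\le\varepsilon\langle\|w\|^2/\rho'\rangle+\langle\rho'\rangle$. Optimizing first the scale and then the shape of $\rho'$ gives $S^2\le\varepsilon W$. By Lemma 6, $\mathbb EL^2\le(1+\varepsilon)^3\varepsilon W+C_\varepsilon/n$, and the claim follows. ∎
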